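# Weighted Null-Space Fitting Near a Pole-Zero Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted null-space fitting (WNSF) estimates a Box-Jenkins model by reducing an ARX model of high order $n$ in two least-squares steps. For a fixed system of known orders, it is asymptotically as accurate as the prediction error method (PEM). We determine what happens when poles and zeros of the system cancel, or nearly cancel, in open or closed loop. If they cancel exactly, WNSF remains asymptotically normal, and its spare factors converge to explicit Szegő polynomials. If a pole and a zero are a distance of order $s/\sqrt N$ apart, where $N$ is the sample size, PEM is efficient as soon as $s\to\infty$. In contrast, WNSF is generically efficient if and only if $s\gg n^{2/3}$. For $s\asymp n^{1/2}$, its excess prediction error is of the same order as that of the unreduced ARX model. Iterating lowers the threshold to $n^{1/2}$ and no further, and for $s\asymp n^{1/4}$ no stopping rule avoids a loss of order $\sqrt n$ relative to PEM. Fitting only the first $m$ null-space equations replaces $n$ by $m$ in all these results, and $m$ may grow arbitrarily slowly.

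## I. Introduction

The prediction error method (PEM) sets the standard of accuracy in parametric identification [1], but its cost function is non-convex. Many methods therefore estimate a high-order model by least squares and then reduce it. Weighted null-space fitting (WNSF) is one of them. Galrinho, Rojas and Hjalmarsson [2] proved that its three least-squares steps reproduce the asymptotic distribution of PEM for Box-Jenkins (BJ) models, in open and closed loop. Later work covers non-parametric noise models [3] and state-space models [4], [5].

These efficiency results concern a fixed system of known order. In practice, a generously chosen model may contain a pole-zero pair that cancels exactly, or a mode so weak that it nearly does.

For maximum likelihood, this situation is well studied. Exact cancellations in ARMA models lead to non-standard limit laws [6], [7]. Andrews and Cheng [8] analyzed nearly cancelling roots in the ARMA(1,1) model, where standard inference is recovered once the distance between the roots is large compared with $N^{-1/2}$. For null-space methods, the closest work that we know is [9]. It bounds the error of an unweighted realization step in terms of the smallest Hankel singular value, which shows that weak modes matter but gives no efficiency threshold.

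In this paper, we ask how strong a mode must be for WNSF to estimate it as well as PEM does. The answer depends on the ARX order $n$, which does not appear in the limit law of [2].

Let the system be at distance $s/\sqrt N$ from one with a cancellation. Define the *loss* of a model as $N$ times its relative excess prediction-error variance. The table summarizes our results for one nearly cancelling pair in a model with $d$ parameters. Its entries are limit laws or orders of magnitude of the loss.

| Strength | PEM | Three-step WNSF | Iterated WNSF |
|---|---|---|---|
| $s=0$ | $O_p(1)$ | $\chi^2_{d-1}$ | not treated |
| $1\ll s\lesssim n^{1/4}$ | $\chi^2_d$ | $s^2$ | $\gtrsim s^2$ with positive probability |
| $n^{1/4}\ll s\lesssim n^{1/2}$ | $\chi^2_d$ | $s^2$ | $n/s^2$ |
| $n^{1/2}\ll s\lesssim n^{2/3}$ | $\chi^2_d$ | $n^4/s^6$ | $\chi^2_d$ |
| $s\gg n^{2/3}$ | $\chi^2_d$ | $\chi^2_d$ | $\chi^2_d$ |

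Thus the equivalence with PEM is far from uniform. Near a cancellation, the loss of three-step WNSF reaches order $n$, while that of PEM stays bounded.

Three earlier ideas are related to the mechanism. Kumaresan [10] identified the extraneous zeros of minimum-norm linear prediction as those of a prediction-error filter. Here a similar selection is made by the noise in the ARX estimate. In regression with many instruments, a concentration parameter competes with the number of instruments and with its square root [11], [12]. Here $s^2$ and $n$ play these roles. Finally, the vanishing trace that drives our analysis is an analogue of the reason why the true system is a fixed point of the Steiglitz-McBride iteration under white noise [13].

Section II gives the assumptions and the PEM benchmark. Section III describes WNSF and its geometry at a cancellation. Section IV states the results, and Section V works out two examples. Proofs are in the appendices.

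## II. Preliminaries

### A. Notation

- $z=q^{-1}$ is the backward shift. A polynomial is *stable* if it has no zeros in $|z|\le1$. The symbol $\int$ denotes the normalized integral over $|z|=1$.
- $\ell^2$ is the space of square-summable sequences $f=(f_j)_{j\ge1}$ in $\mathbb R^2$, identified with $\sum_j f_jz^j$. The map $P_m$ keeps the first $m$ terms.
- A matrix power series $Y=\sum_{j\ge0}Y_jz^j$ acts on $\ell^2$ by multiplication, that is, as a block lower-triangular Toeplitz matrix. It is *strictly causal* if $Y_0=0$.
- In finite-dimensional expressions, sequences and operators are truncated to the appropriate size. Truncation respects products and inverses of power series.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For $\rho<1$, $\|Y\|_\rho=\sum_j\rho^{-j}\|Y_j\|$.
- $c$ is a generic positive constant, and $\Rightarrow$ denotes convergence in distribution.

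### B. Definitions and Assumptions

**Assumption 1 (Model and true system).** The model is
$$y_t=\frac{L}{F}u_t+\frac{C}{D}e_t .$$
The polynomials $F,L,C,D$ have degrees at most $m_f,m_l,m_c,m_d$, with $m_l\ge1$, $L(0)=0$ and $F(0)=C(0)=D(0)=1$. Their free coefficients form $\theta\in\mathbb R^d$. At sample size $N$, the true parameter is
$$\theta_N=\theta_o+\epsilon_Nv,\qquad 0\le\epsilon_N\to0,\qquad s:=\epsilon_N\sqrt N .$$
The direction $v$ is fixed, with polynomials $v_F,v_L,v_C,v_D$. The point $\theta_o$ has polynomials
$$(F_o\gamma_o,\;L_o\gamma_o,\;C_o\kappa_o,\;D_o\kappa_o).$$
Here $F_o,C_o,D_o,\gamma_o,\kappa_o$ are stable with constant term one. The pairs $(F_o,L_o)$ and $(C_o,D_o)$ are coprime, so that $F_o=1$ if $L_o=0$. With $\deg0=-\infty$, put
$$p_G=\min(m_f-\deg F_o,\,m_l-\deg L_o),\qquad p_H=\min(m_c-\deg C_o,\,m_d-\deg D_o).$$
The number of cancellations is $p=p_G+p_H\ge1$.

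A fixed system with over-specified orders is the case $\epsilon_N=0$. For near-cancellations, we require that each common factor be split at first order.

**Assumption 2 (Splitting).** We have $\deg\gamma_o=p_G$ and $\deg\kappa_o=p_H$. Moreover, $\gamma_o$ is coprime with $v_FL_o-v_LF_o$, and $\kappa_o$ is coprime with $v_CD_o-v_DC_o$.

The coprimality conditions hold for almost every $v$.

**Assumption 3 (Noise and input).** The input is $u_t=-Ky_t+F_rr^w_t$. The filters $K$, $F_r$ and $1/F_r$ are rational and stable, and $F_o+KL_o$ has no zeros in $|z|\le1$. The sequences $\{e_t\}$ and $\{r_t^w\}$ are independent of each other, and each is i.i.d. with zero mean, unit variance and finite fourth moment. The data are stationary and are observed for $1-n\le t\le N$.

Unit noise variance is no restriction, since scaling $y$ and $u$ together changes no estimate. Open loop is the case $K=0$.

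**Assumption 4 (Orders).** The ARX order $n$ satisfies $n^4/N\to0$ and $n/\log N\to\infty$. The number $m\le n$ of retained equations per block satisfies $m\to\infty$.

The method of [2] has $m=n$. The lower bound on $n$ makes the ARX truncation error negligible.

### C. High-Order ARX Modeling

For stable $C$ and $F$, let $A=D/C$, $B=AL/F$ and $\eta(\theta)=(A-1,B)^\top\in\ell^2$. Write $\eta_N=\eta(\theta_N)$ and $\eta_o=\eta(\theta_o)$. With $x_t=(-y_t,u_t)^\top$, the system is $y_t=\sum_{j\ge1}\eta_{N,j}^\top x_{t-j}+e_t$.

Let $\varphi_t$ stack $x_{t-1},\dots,x_{t-n}$, and define
$$R=\frac1N\sum_{t=1}^N\varphi_t\varphi_t^\top,\qquad \hat\eta=R^{-1}\frac1N\sum_{t=1}^N\varphi_ty_t,\qquad \xi=\frac1{\sqrt N}\sum_{t=1}^N\varphi_te_t .$$
For the limit system, $(e_t,r_t^w)^\top=\Xi^\top x_t$, where
$$\Xi=\begin{bmatrix}-A_o&-K/F_r\\-B_o&1/F_r\end{bmatrix}.$$
Put $\Phi=(\Xi\Xi^*)^{-1}$ and $\langle f,f'\rangle_R=\int f^*\Phi f'$. Then $\|f\|_R^2$ is the variance of $\sum_jf_j^\top x_{t-j}$ under the limit system.

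For a finite-dimensional subspace $\mathcal U\subset\ell^2$ with $R$-orthonormal basis $(f^i)$, let
$$\mathcal G_N(\mathcal U)=\sum_i(f^{i\top}\xi)\,f^i .$$
This vector is asymptotically standard Gaussian in $\mathcal U$ (Lemma 3).

### D. The Prediction Error Method

Let $\varepsilon_t(\theta)$ be the prediction error of the model $\theta$. Its scaled predictor error and its loss are
$$\Delta(\theta)=\sqrt N\,(\eta(\theta)-\eta_N),\qquad \mathcal L(\theta)=N\big(\mathbb E\,\varepsilon_t^2(\theta)-1\big)=(1+o(1))\|\Delta(\theta)\|_R^2 .$$
The expectation is taken for fixed $\theta$. These quantities are meaningful even when $\theta$ is not identifiable.

Let $\hat\theta^{\rm PEM}$ minimize $\sum_{t=1}^N\varepsilon_t^2(\theta)$, with unobserved data set to zero. The minimum is over a compact set on which $C$ and $F$ are stable and which contains $\theta_o$ in its interior. The following benchmark is of the type known from [8].

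**Proposition 1.** *Under Assumptions 1, 3 and 4, $\mathcal L(\hat\theta^{\rm PEM})=O_p(1)$. If also Assumption 2 holds and $s\to\infty$, then $\Delta(\hat\theta^{\rm PEM})=\mathcal G_N(\mathcal T)+o_p(1)$, where $\mathcal T$ is the $d$-dimensional space in (5). In particular, $\mathcal L(\hat\theta^{\rm PEM})\Rightarrow\chi_d^2$.*

*Proof.* See Appendix B.

When $s\to\infty$, we call an estimate $\hat\theta$ *efficient* if $\Delta(\hat\theta)-\Delta(\hat\theta^{\rm PEM})=o_p(1)$.

## III. Weighted Null-Space Fitting Method

### A. The Algorithm

For $\eta=(A-1,B)^\top$, define $Q(\eta)$ and $T(\theta)$ by
$$\eta-Q(\eta)\theta=\begin{bmatrix}CA-D\\FB-LA\end{bmatrix},\qquad T(\theta)=\begin{bmatrix}C&0\\-L&F\end{bmatrix}.$$
The matrix $\dot T(v)=T(\theta+v)-T(\theta)$ is linear in $v$, independent of $\theta$, and strictly causal. Direct substitution gives
$$Q(\eta+f)v=Q(\eta)v-\dot T(v)f,\qquad \eta(\theta)-\eta(\theta')=T(\theta)^{-1}Q(\eta(\theta'))(\theta-\theta'). \tag{1}$$

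Let $\hat\Gamma=P_mR^{-1}P_m^\top$. The method has three steps.

1. Compute $\hat\eta$.
2. Let $\hat\theta_0$ minimize $\|P_m(\hat\eta-Q(\hat\eta)\theta)\|^2$.
3. Given $\theta'=\hat\theta_{k-1}$, let $\hat\theta_k$ minimize the squared norm of the same residual with weighting $T(\theta')^{-\top}\hat\Gamma^{-1}T(\theta')^{-1}$.

For $m=n$, $\hat\theta_1$ is the estimate analyzed in [2], and $\hat\theta_2,\hat\theta_3,\dots$ are the further iterates suggested there.

### B. Geometry at a Cancellation

Let $h\in\mathbb R^p$ hold the coefficients of two polynomials $\alpha,\beta$ without constant term, of degrees at most $p_G,p_H$. Let $Eh$ be the direction with polynomials $(F_o\alpha,L_o\alpha,C_o\beta,D_o\beta)$.

Every point $\theta(h)=\theta_o+Eh$ describes the limit system, with common factors $\gamma=\gamma_o+\alpha$ and $\kappa=\kappa_o+\beta$. Let $\mathcal S$ be the open set of $h$ for which $\gamma$ and $\kappa$ are stable. Writing $T_h=T(\theta(h))$, we have
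$$T_h=\operatorname{diag}(\kappa,\gamma)\begin{bmatrix}C_o&0\\-L_o&F_o\end{bmatrix},\qquad T_h\Xi=\operatorname{diag}(\kappa,\gamma)\begin{bmatrix}-D_o&-KC_o/F_r\\0&(F_o+KL_o)/F_r\end{bmatrix}.$$
Hence
$$\int\|T_h\Xi\|_F^2=\int|\gamma|^2W_G+\int|\kappa|^2W_H, \tag{2}$$
where
$$W_G=\frac{|F_o+KL_o|^2}{|F_r|^2},\qquad W_H=|D_o|^2+\frac{|KC_o|^2}{|F_r|^2}. \tag{3}$$

Let $h^*$ minimize (2). The corresponding factors $\gamma^*$ and $\kappa^*$ are the prediction-error filters (reversed Szegő polynomials) of orders $p_G$ and $p_H$ for the positive spectra (3). Such filters are stable [14, Ch. XI], so $h^*\in\mathcal S$. The condition $h^*\ne0$ used below excludes only the coincidence $(\gamma_o,\kappa_o)=(\gamma^*,\kappa^*)$.

The kernel of $Q(\eta_o)$ is the range of $E$ (Lemma 1). Thus $\mathcal V=\operatorname{ran}Q(\eta_o)$ has dimension $d-p$. By (1), $Q(\eta_N)E=\epsilon_NU_N$, where
$$U_Nh=-\dot T(Eh)\,T(\theta_N)^{-1}Q(\eta_o)v\;\longrightarrow\;Uh=-\operatorname{diag}\Big(\frac\beta{\kappa_o},\frac\alpha{\gamma_o}\Big)Q(\eta_o)v. \tag{4}$$
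Put
$$\mathcal T=T_0^{-1}(\mathcal V+\operatorname{ran}U). \tag{5}$$

For $h\in\mathcal S$, let $\Pi_h^\perp$ be the orthogonal projection onto the complement of $\mathcal V$ for the norm $\|T_h^{-1}\cdot\|_R$. Let $\Pi_{\rm LS}^\perp$ be its Euclidean counterpart. Define symmetric $p\times p$ matrices by
$$g^\top\mathcal A(h)g=\|T_h^{-1}\Pi_h^\perp Ug\|_R^2,\qquad g^\top\mathcal B(h)g=\int\|\Xi^{-1}T_h^{-1}\dot T(Eg)\Xi\|_F^2,$$
$$g^\top\mathcal A_{\rm LS}\,g=\|\Pi_{\rm LS}^\perp Ug\|^2,\qquad g^\top\mathcal B_{\rm LS}\,g=\int\|\dot T(Eg)\Xi\|_F^2 .$$
The matrices $\mathcal B(h)$ and $\mathcal B_{\rm LS}$ are positive definite. Under Assumption 2, so are $\mathcal A(h)$ and $\mathcal A_{\rm LS}$ (Lemma 1). We write $\mathcal A=\mathcal A(0)$ and $\mathcal B=\mathcal B(0)$.

These matrices have a simple meaning. Along the directions $E$, the scaled regressors contain signal of energy $s^2\mathcal A$ and ARX estimation noise of energy $m\mathcal B$. The noise acts as a ridge penalty. In Step 2 it pulls $h$ toward $h^*$, and in Step 3 it pulls $h$ toward its previous value. Lemma 4 makes this precise.

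## IV. Asymptotic Properties

We begin with exact cancellations and with modes at or below the detection limit.

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold, and let $s\to s_\infty<\infty$. For every fixed $k\ge1$, $\hat\theta_k\to\theta(h^*)$ in probability, and*
$$\mathcal L(\hat\theta_k)\Rightarrow\chi^2_{d-p}+s_\infty^2\,h^{*\top}\mathcal A(h^*)h^* .$$
*If $s_\infty=0$, then $\Delta(\hat\theta_k)=\mathcal G_N(T_{h^*}^{-1}\mathcal V)+o_p(1)$.*

*Proof.* See Appendix D.

Over-specified orders therefore do little harm. The estimate converges to a deterministic stable model, whose spare factors are given by (3). The transfer functions are asymptotically normal at rate $\sqrt N$. By (1), their covariance is the usual PEM expression at $\theta(h^*)$, with the information matrix pseudo-inverted. A spare pole-zero pair adds two parameters but only one degree of freedom to the loss.

The same pull toward $h^*$ is harmful when the mode is real. For $\lambda\ge0$, define
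$$\bar h_0=(\lambda\mathcal A_{\rm LS}+\mathcal B_{\rm LS})^{-1}\mathcal B_{\rm LS}h^*,\qquad \bar h_{j+1}=\big(\lambda\mathcal A(\bar h_j)+\mathcal B(\bar h_j)\big)^{-1}\mathcal B(\bar h_j)\bar h_j . \tag{6}$$
Also, let $\nu_k=(\mathcal A^{-1}\mathcal B)^k\mathcal A_{\rm LS}^{-1}\mathcal B_{\rm LS}h^*$.

**Theorem 2.** *Let Assumptions 1–4 hold, with $h^*\ne0$ and $s\to\infty$. Fix $k\ge1$.*

*(i) Let $s^2/m\to\lambda<\infty$. Suppose that $\bar h_0,\dots,\bar h_k\in\mathcal S$, which always holds if $p=1$ or if $\lambda$ is small enough. Then $\hat\theta_k\to\theta(\bar h_k)\ne\theta_o$ and*
$$\mathcal L(\hat\theta_k)/s^2\to\|T_{\bar h_k}^{-1}\Pi^\perp_{\bar h_{k-1}}U\bar h_k\|_R^2>0,$$
*both in probability.*

*(ii) Let $s^2/m\to\infty$, and put $\mu_N=m^{k+1}/s^{2k+1}$. Then*
$$\Delta(\hat\theta_k)=\mathcal G_N(\mathcal T)+\mu_NT_0^{-1}\Pi_0^\perp U\nu_k+o_p(1+\mu_N). \tag{7}$$
*If $\mu_N\to\mu<\infty$, the loss converges in distribution to a $\chi_d^2$ variable with noncentrality $\mu^2\nu_k^\top\mathcal A\nu_k$. If $\mu_N\to\infty$, then $\mathcal L(\hat\theta_k)/\mu_N^2\to\nu_k^\top\mathcal A\nu_k>0$ in probability.*

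*Proof.* See Appendix D.

For $p=1$, every subsequence has a further subsequence covered by (i) or (ii). Hence
$$\hat\theta_k\text{ is efficient}\iff s/m^{(k+1)/(2k+1)}\to\infty. \tag{8}$$
For general $p$, the condition is sufficient, and it is necessary among sequences with $s^2/m\to\infty$. For the three-step method of [2], it reads $s\gg n^{2/3}$.

For every $p$ and $k$, part (i) with a small $\lambda>0$ gives a loss of exact order $m$. In comparison, the unreduced ARX model has loss $2n(1+o_p(1))$. At these systems, the model reduction in [2] gains at most a constant factor.

We now allow arbitrarily many iterations.

**Theorem 3.** *Let Assumptions 1–4 hold, with $p=1$, $h^*\ne0$ and $s\to\infty$.*

*(i) If $s=O(m^{1/4})$, there is $c>0$ such that*
$$\liminf_{N\to\infty}\;\mathbb P\Big(\text{all }\hat\theta_k\text{ are defined and }\inf_{k\ge0}\mathcal L(\hat\theta_k)\ge cs^2\Big)>0 .$$

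*(ii) Let $s/m^{1/4}\to\infty$ and $s^2/m\to\lambda\in[0,\infty]$. With probability tending to one, all $\hat\theta_k$ are defined. Let $\mathcal L_\infty$ be either the upper or the lower limit of $\mathcal L(\hat\theta_k)$ as $k\to\infty$. Then*
$$\mathcal L_\infty\Rightarrow\chi^2_{d-1}+\Big(1+\frac{\mathcal B}{\lambda\mathcal A}\Big)\chi_1^2\quad\text{if }\lambda>0,\qquad\quad \frac{s^2}{m}\mathcal L_\infty\Rightarrow\frac{\mathcal B}{\mathcal A}\chi_1^2\quad\text{if }\lambda=0,$$
*where the two chi-square variables in the first limit are independent.*

*Proof.* See Appendix E.

The fully iterated method thus attains the loss of PEM only for $s\gg m^{1/2}$. Part (i) concerns all iterates at once. It therefore applies to every rule for choosing among them, including the selection by PEM cost used in [2]. At $s=m^{1/4}$, every such rule has a loss of order at least $\sqrt m$ with probability bounded away from zero.

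The theorems also give a remedy. They depend on $m$ and not on $n$. The first $m$ null-space equations are exact, so discarding the others causes no bias. One can therefore keep $n$ large and let $m$ grow slowly. For any prescribed $s_N\to\infty$, a choice $m=o(s_N^{3/2})$ makes the three-step estimate efficient whenever $s\ge s_N$. This is an asymptotic statement: in a finite sample, $m$ should still cover the memory of the predictor.

## V. Examples

Both examples are analytic, and no simulations are reported. We take open loop, a white input of unit variance, an output-error model ($m_c=m_d=0$), and $m=n$.

### A. One Spare Pair

Let the plant be $bz/(1-az)$ with $b\ne0$ and $0<|a|<1$, and take $m_f=m_l=2$. Then $W_G=|1-az|^2$, and
$$\int|1+gz|^2W_G=1+(g-a)^2+a^2g^2$$
is minimized by $g=a/(1+a^2)$. By Theorem 1, the spare pole and the spare zero both converge to $-a/(1+a^2)$, and the loss tends to $\chi^2_3$.

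### B. One Weak Mode

Let the plant be $\epsilon_Nz/(1-az)$ with $0<|a|<1$, and take $m_f=m_l=1$. Then $L_o=0$, $\gamma_o=1-az$ and $\gamma^*=1$, so $h^*=a$. Writing $\hat a=a-h$ for the fitted pole, we find
$$\mathcal A_{\rm LS}=\frac1{1-a^2},\quad \mathcal B_{\rm LS}=1,\quad \mathcal A(h)=\frac1{(1-a^2)(1-a\hat a)^2},\quad \mathcal B(h)=\frac1{1-\hat a^2}.$$

If $s^2/n\to\lambda$, Step 2 returns the pole $a\lambda/(\lambda+1-a^2)$ in the limit. If $n^2/s^3\to\mu<\infty$, the loss of the three-step estimate tends to a $\chi^2_2$ variable with noncentrality $\mu^2a^2(1-a^2)^3$. Here $s^2$ is proportional to $N$ times the signal-to-noise ratio. PEM only needs this product to diverge, whereas three-step WNSF needs it to be large compared with $n^{4/3}$.

## VI. Conclusion

Near a pole-zero cancellation, the noise in the high-order model regularizes WNSF. This makes the method well behaved under over-specified orders, but it hides weak modes that PEM estimates efficiently. We obtained the thresholds and limit laws for any fixed number of weighted steps and, for one weak pair, for unlimited iteration. Retaining fewer equations brings the threshold arbitrarily close to that of PEM.

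Unlimited iteration remains open for bounded $s$ and for several weak pairs. So does the case $p>1$ when the recursion (6) leaves the stability region.

## Appendix A: Auxiliary Results

**Lemma 1.** *We have $\ker Q(\eta_o)=\operatorname{ran}E$. Under Assumption 2, $Uh\in\mathcal V$ only if $h=0$.*

*Proof.* For a direction $v'$, let $\phi_G(v')=v'_FL_o-v'_LF_o$ and $\phi_H(v')=v'_CD_o-v'_DC_o$. Then
$$Q(\eta_o)v'=-\big(\phi_H(v')/C_o,\;A_o\phi_G(v')/F_o\big)^\top .$$
By coprimality and the definitions of $p_G$ and $p_H$, this vanishes exactly when $v'\in\operatorname{ran}E$.

If $Uh\in\mathcal V$, then (4) shows that $\alpha\phi_G(v)/\gamma_o$ is a polynomial. By Assumption 2, $\gamma_o$ divides $\alpha$. Since $\deg\alpha\le\deg\gamma_o$ and $\alpha(0)=0$, we get $\alpha=0$. Likewise, $\beta=0$. ∎

In the rest of this appendix, Assumptions 1, 3 and 4 hold. For large $N$, $x_t$ is a linear process whose coefficients decay exponentially, uniformly in $N$. The analogue $\Phi_N$ of $\Phi$ for the system $\theta_N$ converges uniformly to $\Phi$. Hence the eigenvalues of $\bar R_n=\mathbb E\varphi_t\varphi_t^\top$ stay in a compact subset of $(0,\infty)$.

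Bartlett's formula bounds the variance of each sample covariance by $c/N$, uniformly in the lag. Therefore
$$\mathbb E\Big\|\frac1N\sum_{i=1}^t(\varphi_i\varphi_i^\top-\bar R_n)\Big\|_F^2\le\frac{cn^2}N,\qquad t\le N. \tag{9}$$
Let $\xi_t=N^{-1/2}\sum_{i=1}^t\varphi_ie_i$, with $\xi_t=0$ for $t\le0$.

**Lemma 2.** *Let $M=M_N$ be a deterministic symmetric $2n\times2n$ matrix.*

*(a) For $t\le N$, the $L^2$ norm of $\xi_t^\top M\xi_t-(t/N)\operatorname{tr}(M\bar R_n)$ is at most $c\|M\|_F$.*

*(b) Suppose that $\|M\|_F=O(1)$, $\|M\|\to0$ and $2\operatorname{tr}[(M\bar R_n)^2]\to\varsigma^2$. Then, for $f\in\ell^2$,*
$$f^\top\xi+\xi^\top M\xi-\operatorname{tr}(M\bar R_n)\Rightarrow\mathcal N(0,\|f\|_R^2+\varsigma^2).$$

*Proof.* Let $\mathcal F_t$ be generated by $(e_i,r_i^w)$, $i\le t$, and put $\varphi_t'=\varphi_t-\mathbb E[\varphi_t\mid\mathcal F_{t-2n}]$. This vector is independent of $\mathcal F_{t-2n}$, and $\varphi_t-\varphi_t'$ is exponentially small in $n$ in $L^4$. We have
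$$\mathbb E\|\varphi_t\|^4\le cn^2,\qquad \mathbb E(\psi^\top\varphi_t')^4\le c\|\psi\|^4,\qquad \mathbb E\|\xi_t-\xi_{t'}\|^4\le c\,(n|t-t'|/N)^2 .$$
The second bound holds for deterministic $\psi$, because $\psi^\top\varphi'_t$ is a sum of independent terms. The third follows from Burkholder's inequality, applied to each coordinate.

(a) Expand
$$\xi_t^\top M\xi_t=\frac1N\sum_{i\le t}e_i^2\varphi_i^\top M\varphi_i+\frac2{\sqrt N}\sum_{i\le t}e_i\varphi_i^\top M\xi_{i-1}.$$
In the first sum, replacing $e_i^2$ by one removes a martingale of $L^2$ norm at most $c\|M\|n/\sqrt N$. By (9), what remains is within $c\|M\|_Fn/\sqrt N$ of $(t/N)\operatorname{tr}(M\bar R_n)$ in $L^2$.

In the second sum, replace $\varphi_i^\top M\xi_{i-1}$ by $\varphi_i'^\top M\xi_{i-2n}$. By the Cauchy-Schwarz inequality, each term changes by at most $c\|M\|n^{3/2}/\sqrt N$ in $L^2$. The summands are martingale differences, so the normalized sum obeys the same bound. Thus, in $L^2$,
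$$\xi_t^\top M\xi_t-\frac tN\operatorname{tr}(M\bar R_n)=\frac2{\sqrt N}\sum_{i\le t}e_i\varphi_i'^\top M\xi_{i-2n}+o(\|M\|_F). \tag{10}$$
By independence, $\mathbb E(\varphi_i'^\top M\xi_{i-2n})^2\le c\,\mathbb E\|M\xi_{i-2n}\|^2\le c\|M\|_F^2$. This proves (a).

(b) By (10), the variable equals $N^{-1/2}\sum_te_t\varphi_t'^\top\psi_t+o_p(1)$, where $\psi_t=P_nf+2M\xi_{t-2n}$. Since $\mathbb E\|\psi_t\|^4\le cn^2$, the fourth moments of the martingale increments sum to $O(n^2/N)=o(1)$.

The conditional variance is $N^{-1}\sum_t(\varphi_t'^\top\psi_t)^2$. The variables $(\varphi_t'^\top\psi_t)^2-\psi_t^\top\operatorname{Cov}(\varphi'_t)\psi_t$ are centered, are orthogonal at lags of $2n$ or more, and have variance at most $cn^2$. Their average has variance $O(n^3/N)=o(1)$. Hence the conditional variance is $N^{-1}\sum_t\psi_t^\top\bar R_n\psi_t+o_p(1)$.

Expand $\psi_t^\top\bar R_n\psi_t$. The first term tends to $\|f\|_R^2$. The cross term is $O(\|M\|)$ in $L^2$. To the last term apply (a), noting that $\|M\bar R_nM\|_F\le c\|M\|\|M\|_F\to0$. The average over $t$ converges in probability to $\|f\|_R^2+\varsigma^2$. The martingale central limit theorem [15, Cor. 3.1] completes the proof. ∎

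Define
$$\hat\zeta=\sqrt NP_m(\hat\eta-\eta_N),\qquad \zeta=P_m\bar R_n^{-1}\xi,\qquad \Gamma=\operatorname{Cov}\zeta=P_m\bar R_n^{-1}P_m^\top,$$
$$[f,f']=f^\top\hat\Gamma^{-1}f',\qquad \mathcal Q_N(Y)=m^{-1/2}(Y\zeta)^\top\Gamma^{-1}\zeta .$$

**Lemma 3.** *Fix $\rho<1$. Statements (a)–(d) hold uniformly over $f,f',Y,Y'$ in sets that are bounded in $\|\cdot\|_\rho$.*

*(a) $[f,f']=\langle f,f'\rangle_R+o_p(1)$.*

*(b) $[f,Y\hat\zeta]=O_p(1)$ and $[f,\hat\zeta]=f^\top\xi+o_p(1)$.*

*(c) $[Y\hat\zeta,Y'\hat\zeta]=m\int\operatorname{tr}(Y^*\Phi Y'\Phi^{-1})+o_p(m)$.*

*(d) For strictly causal $Y$, $[Y\hat\zeta,\hat\zeta]=\sqrt m\,\mathcal Q_N(Y)+o_p(1)$ and $\mathcal Q_N(Y)=O_p(1)$.*

*(e) Finitely many variables $f^\top\xi$ and $\mathcal Q_N(Y)$, with $Y$ strictly causal, are jointly asymptotically normal with mean zero. The limit variances are $\|f\|_R^2$ and $\int\|\Xi^{-1}Y\Xi\|_F^2$, and the two families are asymptotically independent.*

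*Statements (a), (c) and the first part of (b) also hold for the Euclidean inner product. In that case, $I$ replaces $\Phi$ in (a) and replaces the first $\Phi$ in (c).*

*Proof.* By (9), $\|R^{-1}-\bar R_n^{-1}\|$ and $\|\hat\Gamma^{-1}-\Gamma^{-1}\|$ are $O_p(n/\sqrt N)$. The ARX truncation error decays faster than any power of $N$. Hence $\|\hat\zeta-\zeta\|=O_p(n^{3/2}/\sqrt N)$. Since $\|\zeta\|=O_p(\sqrt m)$, removing all hats changes each form by $O_p(n^2/\sqrt N)=o_p(1)$.

Let $\bar R$ be the Toeplitz operator with symbol $\Phi$. If uniformly positive definite finite sections converge strongly to an invertible operator, then their inverses converge strongly to its inverse. Applying this twice gives $\bar R_n^{-1}\to\bar R^{-1}$, $\Gamma\to\bar R^{-1}$ and $\Gamma^{-1}\to\bar R$ strongly. Bounded sets for $\|\cdot\|_\rho$ are relatively compact in $\ell^2$, so (a) follows.

For the other statements, expand the arguments in monomials. Their coefficients are bounded by $c\rho^j$. Thus the supremum of a form is bounded by a geometrically weighted sum of its values on monomials.

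Each monomial form in (b) is bounded in $L^2$. Moreover, $f^\top\Gamma^{-1}\zeta=(\bar R_n^{-1}\Gamma^{-1}f)^\top\xi$, and $\bar R_n^{-1}\Gamma^{-1}f\to f$ in $\ell^2$. Dominated convergence gives (b).

Each monomial form in (c) is $\xi^\top M\xi$ with $\|M\|\le c$ and rank at most $4m$. By Lemma 2(a), it is within $c\sqrt m$ of its mean in $L^2$. Hence, uniformly,
$$(Y\zeta)^\top\Gamma^{-1}Y'\zeta=\operatorname{tr}(Y^\top\Gamma^{-1}Y'\Gamma)+O_p(\sqrt m). \tag{11}$$
If $Y'=I$ and $Y$ is strictly causal, the trace equals $\operatorname{tr}Y^\top$, which is exactly zero. This proves (d).

For symbols with exponentially decaying coefficients, the product of two Toeplitz sections differs from the section of the product by a matrix of bounded Frobenius norm [16]. Consequently, $\bar R_n^{-1}$ and $\Gamma$ are within bounded Frobenius distance of sections with symbol $\Phi_N^{-1}$. The same holds for $\Gamma^{-1}$ with symbol $\Phi_N$. The trace in (11) is therefore $m\int\operatorname{tr}(Y^*\Phi Y'\Phi^{-1})+o(m)$, which proves (c). The Euclidean case is identical.

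Finally, for strictly causal $Y$, write $\mathcal Q_N(Y)=\xi^\top M\xi$ with $M$ symmetric. Then $\|M\|=O(m^{-1/2})$, $\|M\|_F=O(1)$, $\operatorname{tr}(M\bar R_n)=0$, and
$$2\operatorname{tr}[(M\bar R_n)^2]=\frac{\operatorname{tr}Y^2+\operatorname{tr}(Y^\top\Gamma^{-1}Y\Gamma)}m\to\int\|\Xi^{-1}Y\Xi\|_F^2,$$
because $\operatorname{tr}Y^2=0$. Lemma 2(b) and the Cramér-Wold device give (e). ∎

All these forms are linear in each argument. Perturbing an argument by $o_p(1)$ in $\|\cdot\|_\rho$ therefore gives an error of smaller order than the stated bound. Also, $T(\theta)^{-1}$ is Lipschitz in $\|\cdot\|_\rho$ near any compact set on which $C$ and $F$ are stable, provided $\rho$ is close enough to one. We use both facts without further comment.

## Appendix B: The Prediction Error Method

Let the columns of $V$ span a complement of $\operatorname{ran}E$. From now on, we use the coordinates
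$$\theta=\theta_N+Eh+Vw/\sqrt N .$$
Put $X_N=Q(\eta_N)V$ and $X=Q(\eta_o)V$. By (1) and (4),
$$\Delta(\theta)=T(\theta)^{-1}(X_Nw+sU_Nh). \tag{12}$$
By Lemma 1, $X$ has full column rank. Under Assumption 2, so does $[X\;\;U]$.

*Proof of Proposition 1.* On the parameter set, $\Delta(\theta)$ is rational with a numerator of bounded degree. Its denominator ranges over a compact set of stable polynomials. Multiplying by the denominator shows that the coefficients of the numerator are $O(\|\Delta\|)$. Hence $\|\Delta\|_\rho\le c\|\Delta\|$ for some $\rho<1$, and $|\Delta^\top\xi|\le O_p(1)\|\Delta\|$ uniformly.

Lags beyond $n$ contribute $o_p(1)$ to the cost. By (9), uniformly in $\theta$,
$$\sum_t\varepsilon_t^2(\theta)-\sum_te_t^2=(1+o_p(1))\|\Delta\|_R^2-2\Delta^\top\xi+o_p(1).$$
Comparison with $\theta_N$ gives $\Delta(\hat\theta^{\rm PEM})=O_p(1)$.

Under Assumption 2, (12) then gives $(w,sh)=O_p(1)$ at the minimizer. If $s\to\infty$, every bounded set of values of $(w,sh)$ is eventually feasible. On such a set, $\Delta=f+o(1)$ in $\|\cdot\|_\rho$, where $f=T_0^{-1}(Xw+sUh)$ ranges over $\mathcal T$. Up to a constant and an $o_p(1)$ term, the cost is $\|f-\mathcal G_N(\mathcal T)\|_R^2$. The result follows. ∎

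## Appendix C: Analysis of One Step

For $h\in\mathcal S$, define $\Lambda_N(h),Z_N(h)\in\mathbb R^p$ by
$$g^\top\Lambda_N(h)=(T_h^{-1}\Pi_h^\perp Ug)^\top\xi,\qquad g^\top Z_N(h)=\mathcal Q_N\big(T_h^{-1}\dot T(Eg)\big).$$
On compact subsets of $\mathcal S$, these functions and their Lipschitz constants are $O_p(1)$. By Lemma 3(e), they are asymptotically independent and normal, with covariances $\mathcal A(h)$ and $\mathcal B(h)$.

**Lemma 4.** *Let Assumptions 1, 3 and 4 hold. Suppose that either Assumption 2 holds or $s$ is bounded.*

*(a) With probability tending to one, Step 2 has a unique solution $(h,w)$. It satisfies $\|w\|\le m$ and*
$$\big(s^2\mathcal A_{\rm LS}+m\mathcal B_{\rm LS}+o_p(s^2+m)\big)h=m\mathcal B_{\rm LS}h^*+o_p(m)+O_p(s). \tag{13}$$

*(b) Let $\mathcal K\subset\mathcal S$ be compact. The following holds uniformly over all $\theta'$ whose coordinates satisfy $h'\in\mathcal K$ and $\|w'\|\le m$. With probability tending to one, Step 3 has a unique solution $(h,w)$. It satisfies $\|w\|\le m$ and*
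$$\big(s^2\hat{\mathcal A}+m\hat{\mathcal B}+O_p(s)\big)(h-h')=-s^2\hat{\mathcal A}h'+s\Lambda_N(h')-\sqrt m\,Z_N(h')+O_p(s)h'+o_p(s+\sqrt m). \tag{14}$$
*Here $\hat{\mathcal A}=\mathcal A(h')+o_p(1)$ is the same matrix on both sides, and $\hat{\mathcal B}=\mathcal B(h')+o_p(1)$.*

*(c) In (b), if also $h\in\mathcal K$, then*
$$\Delta(\theta)=\Delta_1+s\big(T_h^{-1}\Pi_{h'}^\perp U+o_p(1)\big)h,\qquad \Delta_1=O_p(1). \tag{15}$$
*If $h$ and $h'$ both converge in probability to a constant $\bar h$, then $\Delta_1=\mathcal G_N(T_{\bar h}^{-1}\mathcal V)+o_p(1)$.*

*Proof.* By (1), the residual multiplied by $\sqrt N$ is exactly $\delta(h)-\hat Xw$, where
$$\delta(h)=T(\theta_N+Eh)\hat\zeta-sU_Nh,\qquad \hat Xw=X_Nw-\dot T(Vw)\hat\zeta/\sqrt N .$$
Moreover, $\delta(h)=\delta(h')-\hat U(h-h')$, where
$$\hat Ug=sU_Ng-\dot T(Eg)\hat\zeta .$$

*Step 3.* Write $T'=T(\theta')$ and $(f,f')=[T'^{-1}f,T'^{-1}f']$. With probability tending to one, the associated norm is uniformly equivalent to the Euclidean norm. Also, $\theta'-\theta(h')\to0$ uniformly.

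Let $\hat X^+$ be the map giving regression coefficients on $\hat X$ in this inner product, and let $\hat\Pi^\perp=I-\hat X\hat X^+$. Since $\|\hat X-P_mX_N\|=O_p(\sqrt{m/N})$ and $\|\hat\zeta\|=O_p(\sqrt m)$, Lemma 3 gives
$$\hat X^+Y\hat\zeta=O_p(1),\qquad (\hat\Pi^\perp U_N,Y\hat\zeta)=O_p(1),\qquad X_N\hat X^+U_N=U-\Pi_{h'}^\perp U+o_p(1), \tag{16}$$
uniformly over $Y$ bounded in $\|\cdot\|_\rho$. The last relation holds in $\|\cdot\|_\rho$.

Eliminating $w$, the normal equations become
$$(\hat\Pi^\perp\hat U,\hat\Pi^\perp\hat U)(h-h')=(\hat\Pi^\perp\hat U,\delta(h')),\qquad w=\hat X^+\delta(h). \tag{17}$$
Let $\hat{\mathcal A}$ be the Gram matrix of $\hat\Pi^\perp U_N$. Let $m\hat{\mathcal B}$ be that of $g\mapsto\hat\Pi^\perp\dot T(Eg)\hat\zeta$. Their limits follow from Lemma 3(a), (c) and (16). The cross terms are $O_p(s)$ by (16). This gives the left side of (14).

For the right side, note that
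$$\delta(h')=T'\hat\zeta-sU_Nh'-\dot T(Vw')\hat\zeta/\sqrt N .$$
The last term has norm $O_p(m^{3/2}/\sqrt N)=o_p(1)$, so it contributes $o_p(s+\sqrt m)$. The middle term contributes $-s^2\hat{\mathcal A}h'+O_p(s)h'$. The first term contributes two parts. By Lemma 3(b) and (16),
$$s(\hat\Pi^\perp U_N,T'\hat\zeta)=s\Lambda_N(h')+o_p(s).$$
Since $T'^{-1}\dot T(Eg)$ is strictly causal, Lemma 3(d) and (16) give
$$-(\hat\Pi^\perp\dot T(Eg)\hat\zeta,T'\hat\zeta)=-[T'^{-1}\dot T(Eg)\hat\zeta,\hat\zeta]+O_p(1)=-\sqrt m\,g^\top Z_N(h')+o_p(\sqrt m).$$
This proves (14).

With probability tending to one, the matrix in (17) is bounded below by $c(s^2+m)I$. The solution is thus unique. Rearranging (14) gives
$$\big(s^2\hat{\mathcal A}+m\hat{\mathcal B}+O_p(s)\big)h=m\hat{\mathcal B}h'+s\Lambda_N(h')-\sqrt m\,Z_N(h')+O_p(s)h'+o_p(s+\sqrt m). \tag{18}$$
Hence $h=O_p\big((m+s)/(s^2+m)\big)$, so that $h=O_p(1)$ and $sh=O_p(\sqrt m)$. It follows that $w=\hat X^+\delta(h)=O_p(\sqrt m)$. This proves (b).

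*Step 2.* Use (17) with $h'=0$ and the Euclidean inner product. The left side is treated as before. By Lemma 3(b), (c), the inner product of the right side with $g$ is
$$-m\int\operatorname{tr}\big(\Xi^*\dot T(Eg)^*T_0\Xi\big)+o_p(m)+O_p(s).$$
The integral is half the derivative of (2) at $h=0$ in the direction $g$. Up to a constant, (2) equals $(h-h^*)^\top\mathcal B_{\rm LS}(h-h^*)$, so the integral is $-g^\top\mathcal B_{\rm LS}h^*$. This proves (13). Uniqueness and the bound on $w$ follow as in Step 3.

*The error.* Insert $w=\hat X^+\delta(h)$ into (12) and use (16). This gives (15) with
$$\Delta_1=T(\theta)^{-1}X_N\hat X^+T(\theta_N+Eh)\hat\zeta=O_p(1).$$
If $h,h'\to\bar h$, then $T'^{-1}T(\theta_N+Eh)\to I$ in $\|\cdot\|_\rho$. Let $J=T_{\bar h}^{-1}X$. By Lemma 3(a), (b),
$$\Delta_1=J\langle J,J\rangle_R^{-1}J^\top\xi+o_p(1)=\mathcal G_N(T_{\bar h}^{-1}\mathcal V)+o_p(1).\qquad∎$$

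## Appendix D: A Fixed Number of Steps

Let $h_k$ be the $h$-coordinate of $\hat\theta_k$. Suppose that $s^2/m\to\lambda<\infty$, and divide (13) and (18) by $m$. By induction, $h_k\to\bar h_k$ in probability, as long as the earlier $\bar h_j$ lie in $\mathcal S$. Since $\|w\|\le m$, also $\hat\theta_k\to\theta(\bar h_k)$.

*Proof of Theorem 1.* Here $\lambda=0$, so $\bar h_k=h^*\in\mathcal S$ for all $k$. By Lemma 4(c),
$$\Delta(\hat\theta_k)=\mathcal G_N(T_{h^*}^{-1}\mathcal V)+s_\infty T_{h^*}^{-1}\Pi_{h^*}^\perp Uh^*+o_p(1).$$
The two leading terms are $R$-orthogonal, and $\dim\mathcal V=d-p$. ∎

*Proof of Theorem 2.* (i) If $p=1$, then $\mathcal S$ is an interval containing $0$ and $h^*$, and (6) keeps every $\bar h_j$ between these points. For general $p$, each $\bar h_j$ tends to $h^*$ as $\lambda\to0$. This proves the claims about stability.

The matrices in (6) are invertible, so $\bar h_k\ne0$. Dividing (15) by $s$ gives the limit of the loss, which is positive by Lemma 1.

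(ii) By (13),
$$sh_0=\frac ms\big(\nu_0+o_p(1)\big)+O_p(1),$$
and in particular $h_0=o_p(1)$. If $h_{j-1}=o_p(1)$, dividing (18) by $s$ gives
$$\big(\mathcal A+o_p(1)\big)sh_j=\frac m{s^2}\big(\mathcal B+o_p(1)\big)sh_{j-1}+\Lambda_N(0)+o_p(1).$$
Since $m/s^2\to0$, induction yields $h_k=o_p(1)$ and, for $k\ge1$,
$$sh_k=\mathcal A^{-1}\Lambda_N(0)+\mu_N\nu_k+o_p(1+\mu_N).$$
Insert this into (15). The matrix $\mathcal A$ is the Gram matrix of $T_0^{-1}\Pi_0^\perp U$, and the range of this map is the $R$-orthogonal complement of $T_0^{-1}\mathcal V$ in $\mathcal T$. Therefore
$$\mathcal G_N(T_0^{-1}\mathcal V)+T_0^{-1}\Pi_0^\perp U\mathcal A^{-1}\Lambda_N(0)=\mathcal G_N(\mathcal T).$$
This proves (7). The vector multiplying $\mu_N$ lies in $\mathcal T$ and has squared norm $\nu_k^\top\mathcal A\nu_k>0$. The limits of the loss follow. ∎

## Appendix E: Unlimited Iteration

Here $h$ is scalar. The remainders in Lemma 4 are uniform in $\theta'$, so a single event controls all iterations.

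*Proof of Theorem 3(i).* Choose $I=[a_1,a_2]\subset\mathcal S$ with $h^*$ in its interior and $0\notin I$. By (13), $h_0\to h^*$ in probability. Since $s^2=O(\sqrt m)$, equation (14) gives, uniformly over $h'\in I$ and $\|w'\|\le m$,
$$\sqrt m\,\mathcal B(h')(h-h')=-\frac{s^2}{\sqrt m}\mathcal A(h')h'-Z_N(h')+o_p(1). \tag{19}$$
Let the constant $c_1$ bound the first term on the right in absolute value.

The series $T_h^{-1}\dot T(E)$ is a fixed nonzero matrix function divided by $\gamma_o+hz$, or by $\kappa_o+hz$. Its values at $a_1$ and $a_2$ are therefore linearly independent. By Lemma 3(e), $(Z_N(a_1),Z_N(a_2))$ has a non-degenerate Gaussian limit. Hence the event
$$Z_N(a_1)\le-c_1-3,\qquad Z_N(a_2)\ge c_1+3$$
has a limiting probability $\pi_0>0$.

Choose $c_2>4/|I|$ so large that, for large $N$, the following all hold with probability at least $1-\pi_0/2$:

- $Z_N$ is bounded by $c_2$ and is $c_2$-Lipschitz on $I$.
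- The remainder in (19) is at most one in absolute value.
- $h_0\in I$, and the solutions in Lemma 4(a), (b) are unique with $\|w\|\le m$.

On the intersection of the two events, every step has length $O(m^{-1/2})$. A step that starts within $1/c_2$ of an endpoint of $I$ points inward. For large $N$, induction gives $h_k\in I$ for all $k$.

Finally, (12) and the full rank of $[X\;\;U]$ give $\|\Delta(\hat\theta_k)\|\ge cs|h_k|$. Since $I$ is bounded away from zero, the claim follows. ∎

*Proof of Theorem 3(ii).* Let $I\subset\mathcal S$ be a compact interval with $0$ and $h^*$ in its interior. By (13), $h_0\in I$ with probability tending to one. Put $\tau_N=(s+\sqrt m)/s^2$, which tends to zero. Rewrite (14) as
$$h=(1-\omega)h'+\omega\tilde h,$$
where
$$\omega=\frac{s^2\hat{\mathcal A}}{s^2\hat{\mathcal A}+m\hat{\mathcal B}+O_p(s)},\qquad \tilde h=\frac{s\Lambda_N(h')-\sqrt m\,Z_N(h')+O_p(s)h'+o_p(s+\sqrt m)}{s^2\hat{\mathcal A}} .$$
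Uniformly in $\theta'$, we have $\tilde h=O_p(\tau_N)$. With probability tending to one, also $cs^2/(s^2+m)\le\omega\le1+o_p(1)$.

If $\omega\le1$, then $h$ is a convex combination of points of $I$. If $\omega>1$, then $h=o_p(1)$. Thus, with probability tending to one, all iterates are defined and stay in $I$.

For $0<\omega\le3/2$, we have $|1-\omega|\le1-\omega/3$. Hence, for any number $a$,
$$|h-a|\le(1-\omega/3)\,|h'-a|+(\omega/3)\cdot3|\tilde h-a| .$$
For fixed $N$, $\omega$ is bounded away from zero along the iteration. Writing $\tilde h_k$ for the value of $\tilde h$ at step $k$, we obtain
$$\limsup_k|h_k-a|\le3\limsup_k|\tilde h_k-a|. \tag{20}$$

Taking $a=0$ gives $\limsup_k|h_k|=O_p(\tau_N)=o_p(1)$. By the Lipschitz bounds on $\Lambda_N$ and $Z_N$, it follows that $\limsup_k|\tilde h_k-h_\infty|=o_p(\tau_N)$, where
$$h_\infty=\frac{s\Lambda_N(0)-\sqrt m\,Z_N(0)}{s^2\mathcal A}.$$
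Taking $a=h_\infty$ in (20) gives $\limsup_k|h_k-h_\infty|=o_p(\tau_N)$. Lemma 4(c) and orthogonality now yield
$$\mathcal L_\infty=\|\mathcal G_N(T_0^{-1}\mathcal V)\|_R^2+\frac1{\mathcal A}\Big(\Lambda_N(0)-\frac{\sqrt m}sZ_N(0)\Big)^2+o_p\Big(1+\frac m{s^2}\Big).$$
By Lemma 3(e), $\mathcal G_N(T_0^{-1}\mathcal V)$, $\Lambda_N(0)$ and $Z_N(0)$ are asymptotically independent and normal. The first is standard in $d-1$ dimensions, and the other two have variances $\mathcal A$ and $\mathcal B$. Both limits follow. ∎
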